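# Lower Bounds for Regularized Bilevel Programming in Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based bilevel programming can overfit its validation set. Weight decay in the inner and outer levels has been proposed as a remedy, because it improves stability bounds. We determine how much this remedy can achieve in feature learning with a linear extractor and a linear head. For Gaussian regression with $d$ inputs, $k$ outputs, noise level $\sigma$ and $m$ validation samples, every stationary point of the regularized problem has excess risk $\Omega(\min\{1,\sigma^2kd/m\})$, however large the training set is. The bound holds simultaneously for all widths, unrolling lengths, stable inner learning rates and weight decays. For isotropic inputs we find the exact constant: the best tuning only ties with least squares fitted on the validation set alone. Retraining the head on $k$ learned features gains at most a factor of four, and four is best possible. We also show that an arbitrarily small inner weight decay can create overfitting, and extend the lower bound to early stopping with one feature and to logistic regression.

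## 1 Introduction

Hyperparameter optimization is often posed as a bilevel program. The inner level fits a model on $n$ training samples, and the outer level chooses a hyperparameter by the loss of that model on $m$ validation samples. *Unrolled differentiation* (UD) takes $T$ outer gradient steps, each differentiated through $K$ inner steps. Unlike *cross-validation* (CV), it scales to hyperparameters as large as a whole feature extractor.

With that many hyperparameters, UD can overfit the validation set. Franceschi et al. [8] observed this with a linear extractor and a ridge regression head. Bao et al. [3] explained it through an upper bound on uniform stability. They also proved that their bound decreases under an outer weight decay $\mu$ and an inner weight decay $\nu$. This suggests better generalization, provided the validation risk does not suffer much. They left the comparison of the two decays open.

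Later work gave lower bounds on the stability of UD [13]. However, an unstable algorithm may still predict well, so those bounds do not limit what regularization can do for the test risk. We ask two questions:

- *How small can the test risk of regularized UD be when everything is tuned optimally?*
- *Does weight decay reduce the true generalization gap, as it reduces the stability bound?*

The first contribution is a lower bound in the model of [8], with ordinary Gaussian data:

$$
\text{Excess risk of regularized UD at convergence}\;\gtrsim\;\min\Big\{1,\frac{\sigma^2kd}{m}\Big\}. \tag{1}
$$

It holds even if an oracle chooses the configuration and the stationary point after seeing the data. The right side does not involve $n$, although least squares on the training set has excess risk of order $\sigma^2kd/n$. The proof rests on a deterministic matrix inequality that holds at stationary points and whose constant does not depend on $K$, $\mu$, $\nu$ or the width.

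The second contribution is the exact size of the benefit of regularization. For isotropic inputs and $n\gg m\gg d$,

$$
\frac{\text{Excess risk of optimally tuned UD}}{\text{Excess risk of least squares on the validation set}}\;\longrightarrow\;1. \tag{2}
$$

Every stationary point that attains the rate $d/m$ also has the same leading-order generalization gap as that least squares fit. If the head is retrained on the learned features with unlimited data, the ratio can approach $1/4$ but cannot go lower.

The third contribution compares the two decays. With an exact inner solution, the stationary predictors depend only on the product $\mu\nu$. Moreover, turning on $\nu$ can multiply the excess risk by $n/m$ and create a generalization gap where there was none. Hence the monotonicity proved in [3] for the bound cannot be upgraded to the gap itself.

## 2 Problem Formulation

A sample is a pair $(x,y)\in\mathbb R^d\times\mathbb R^k$. The hyperparameter $\lambda\in\mathbb R^{d\times h}$ extracts $h$ features $\lambda^\top x$, and the parameter $\theta\in\mathbb R^{h\times k}$ is the head. The predictor is $W=\lambda\theta$, and the loss is $\frac12\|W^\top x-y\|^2$.

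We write $R$, $\hat R^{tr}$ and $\hat R^{val}$ for the expected, training and validation risks as functions of $W$. The minimizers of the last two, when unique, are $\hat W^{tr}$ and $\hat W^{val}$. The training covariance $H=\frac1n\sum_ix_ix_i^\top$ is assumed invertible. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

The regularized bilevel program of [3] minimizes

$$
\Phi(\lambda)=\hat R^{val}(W(\lambda))+\frac\mu2\|\lambda\|_F^2,\qquad W(\lambda)=\lambda\,\theta(\lambda), \tag{3}
$$

where $\theta(\lambda)$ exactly or approximately minimizes $\hat R^{tr}(\lambda\theta)+\frac\nu2\|\theta\|_F^2$.

For the statistical results, all samples are independent, with
$$x\sim N(0,\Sigma),\qquad y=W_*^\top x+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_k).$$
We study three quantities:

- **Error.** $\mathcal E(W)=\|\Sigma^{1/2}(W-W_*)\|_F^2$, which is twice the excess risk.
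- **Feature error.** $\mathcal E^{feat}(\lambda)=\min_\theta\mathcal E(\lambda\theta)$, the error left after ideal retraining of the head.
- **Centered gap.** $\Delta(W)=[R(W)-\hat R^{val}(W)]-[R(W_*)-\hat R^{val}(W_*)]$. The subtracted term has mean zero and does not depend on the algorithm.

## 3 Approximating the Regularized Problem

**Unrolled differentiation.** UD takes $\theta(\lambda)=\theta_K$, where

$$
\theta_0=0,\qquad \theta_{j+1}=(1-\eta\nu)\theta_j-\eta\,\lambda^\top\nabla\hat R^{tr}(\lambda\theta_j), \tag{4}
$$

and runs $\lambda_{t+1}=\lambda_t-\alpha_t\nabla\Phi(\lambda_t)$. We write $K=\infty$ for the exact inner solution with $\nu>0$. This case also covers implicit differentiation.

**Definition 1.** A *configuration* consists of $h\ge1$, $\mu,\nu\ge0$, $\eta>0$ and $1\le K\le\infty$. A *solution* is a configuration together with a point $\lambda$ such that $\nabla\Phi(\lambda)=0$ and, if $K<\infty$,

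$$
\eta\,(\nu+\|\lambda^\top H\lambda\|)<1. \tag{5}
$$

Condition (5) says that the inner learning rate is below the reciprocal of the inner smoothness constant. For $\mu>0$ the sublevel sets of $\Phi$ are compact, so every limit point of outer gradient descent with a small constant step is stationary. Projection onto a Frobenius ball centered at zero is covered too, since its Lagrange multiplier only adds to $\mu$.

**Spectral form.** Put $U=H^{1/2}\lambda$, $M=UU^\top$ and $A=H^{1/2}\hat W^{tr}$. Solving (4) gives $\theta(\lambda)=\psi(U^\top U)U^\top A$, where

$$
\psi(s)=\eta\sum_{j<K}(1-\eta\nu-\eta s)^j\quad(K<\infty),\qquad \psi(s)=\frac1{s+\nu}\quad(K=\infty).
$$

Therefore

$$
H^{1/2}W(\lambda)=f(M)A,\qquad f(s)=s\psi(s). \tag{6}
$$

For finite $K$ and $\rho=1-\eta\nu-\eta s$, we have
$$f(s)=1-\eta\nu-\eta\nu\sum_{j=1}^{K-1}\rho^j-\rho^K.$$
Under (5), $\rho\in(0,1]$ for $s\in[0,\|M\|]$. Thus in both cases $f$ is concave on this interval, with $f(0)=0$, $f'>0$ and $f\le1$.

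## 4 Main Results

All proofs are in Appendix A.

### 4.1 Stationary Points of Regularized UD

Let $\chi$ be the condition number of $H$, and define

$$
F=f(M),\qquad V=FA,\qquad G=-H^{-1/2}\nabla\hat R^{val}(W(\lambda)),\qquad Q=GA^\top+AG^\top .
$$

Here $V$ is the predictor and $G$ is the negative validation gradient, both in whitened coordinates.

**Theorem 1 (Structure of solutions).** *For arbitrary data and any differentiable validation loss, every solution has the following properties.*

*(a) There is a matrix $D\succeq0$ with $\operatorname{tr}D=2\langle G,V\rangle$ and $\|QF-D\|_*\le(\chi-1)\operatorname{tr}D$. In particular,*

$$
\|QF\|_*\le2\chi\,\langle G,V\rangle. \tag{7}
$$

*(b) Suppose $\mu>0$. If $\nu=0$, or $K=\infty$, or $(\chi-1)^2kK<2$, then $\operatorname{rank}\lambda\le k$, whatever the width.*

Inequality (7) drives the lower bounds. Near the training solution, it forces a fixed fraction of the validation gradient to point along the predictor itself. But the validation gradient at an accurate predictor is mostly noise, which is nearly orthogonal to the predictor in high dimension. So an accurate predictor cannot be stationary.

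For $k=1$, $H=I$ and $\mu>0$, the theorem has a geometric meaning. A nonzero solution keeps a single feature, and that feature bisects the angle between $A$ and $G$. The training set gets half of the say, regardless of its size.

### 4.2 Lower Bounds for All Weight Decays

**Assumption 1.** For some $\kappa\ge1$, the condition number of $\Sigma$ is at most $\kappa$, the singular values of $\Sigma^{1/2}W_*$ lie in $[1,\kappa]$, and $\sigma\le\kappa$.

**Theorem 2 (Lower bound on the error).** *Under Assumption 1 there are $c,C>0$, depending only on $\kappa$, with the following property. Let $d\ge Ck$, $n\ge Cd$ and $m\ge1$. With probability at least $1-Ce^{-cd}$, all solutions with $\mu>0$ simultaneously satisfy*

$$
\mathcal E(W(\lambda))\ge c\min\Big\{1,\frac{\sigma^2kd}{m}\Big\}.
$$

*If $m\ge d$, this includes the solutions with $\mu=0$. If $m\le cd$, all solutions with $\mu>0$ have error at least $c$, even when $\sigma=0$.*

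To identify the constant, we pass to a limit.

**Assumption 2.** $\Sigma=I$. The number $k$, the noise level $\sigma>0$ and the singular values $b_1,\dots,b_k>0$ of $W_*$ are fixed, while $d\to\infty$, $m/d\to\infty$ and $n/m\to\infty$.

Under Assumption 2, limits and $o(1)$ terms are meant in probability. The two least squares fits satisfy $\mathcal E(\hat W^{val})\sim\sigma^2kd/m$ and $\mathcal E(\hat W^{tr})\sim\sigma^2kd/n$.

**Theorem 3 (Exact constant).** *Under Assumption 2,*

$$
\frac md\,\inf_{\text{solutions}}\mathcal E(W(\lambda))\longrightarrow\sigma^2k .
$$

*Moreover, for each fixed $C$, uniformly over all solutions with error at most $Cd/m$,*

$$
\Delta(W(\lambda))=(1+o(1))\,\frac{\sigma^2kd}{m}.
$$

The last expression is also the centered gap of $\hat W^{val}$. Weight decay therefore cannot remove any fixed fraction of the gap without losing the rate $d/m$.

### 4.3 Retraining, Early Stopping and Cross-Entropy

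Weight decay shrinks the predictions, and retraining the head removes this bias. So heavily regularized features could be better than Theorem 3 suggests. Define

$$
\gamma(b)=\min_{1/2\le\beta\le1}\big\{\sigma^2\beta^2+b^2(1-\beta)^2\big\}
=\begin{cases}\sigma^2b^2/(\sigma^2+b^2),&b\ge\sigma,\\ (\sigma^2+b^2)/4,&b\le\sigma.\end{cases}
$$

**Theorem 4 (Retraining gains at most a factor of four).** *Under Assumption 2,*

$$
\frac md\,\inf_{\text{solutions with }\operatorname{rank}\lambda\le k}\mathcal E^{feat}(\lambda)\;\ge\;\sum_{j=1}^k\gamma(b_j)-o(1).
$$

*If all $b_j$ equal $b$, the left side converges to $k\gamma(b)$.*

We have $\gamma(b)>\sigma^2/4$, with $\gamma(b)\to\sigma^2/4$ as $b\to0$, so the factor four is sharp. For $\mu>0$, Theorem 1(b) makes the rank condition automatic when $\nu=0$, when $K=\infty$, or when $K=o(n/d)$.

The other remedy discussed in [3] is to limit $T$. When a single feature is learned from a random start, this does not beat the same bound.

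**Theorem 5 (Every stopping time).** *Under Assumption 2, let $k=h=1$ and $b=b_1$. Let $\lambda_0\neq0$ have a uniformly random direction, independent of the data. Run UD with*
$$0\le\alpha_t\le\big(2\mu+8b^2\min\{\eta K,1/\nu\}\big)^{-1},$$
*and, if $K<\infty$, suppose the iterates satisfy (5). Then, uniformly in $T$, the configuration, $\|\lambda_0\|$ and the step sizes,*

$$
\mathcal E(W(\lambda_T))\ge\mathcal E^{feat}(\lambda_T)\ge(\gamma(b)-o(1))\,\frac dm .
$$

The obstruction also appears with the cross-entropy loss.

**Theorem 6 (Logistic regression).** *Let $k=1$, $x\sim N(0,I_d)$ and $\|w_*\|=1$. Let $y\in\{0,1\}$ with $P(y=1\mid x)=1/(1+e^{-w_*^\top x})$. Use the logistic loss in both levels and solve the inner problem exactly. There are absolute constants $c,C>0$ such that, for $n\ge d\ge C$, with probability at least $1-Ce^{-cd}$, every stationary point of (3), for all $h\ge1$ and $\mu,\nu>0$, has excess risk at least $c\min\{1,d/m\}$.*

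### 4.4 Comparison with CV and between the Two Levels

For $h\ge d$, a single Gaussian random-search candidate, with an exact and unregularized inner solution, returns $\hat W^{tr}$ almost surely. By Theorem 3, its error is smaller than that of every solution by a factor of at least $(1-o(1))n/m$. In this model, then, a high-dimensional hyperparameter does not favor UD over CV.

Next, for $a>0$ consider the substitution
$$(\lambda,\eta,\nu,\mu,\alpha_t)\mapsto(\sqrt a\,\lambda,\ \eta/a,\ a\nu,\ \mu/a,\ a\alpha_t).$$
By (6), it leaves the objective and the whole sequence of predictors unchanged. For $K=\infty$, the stationary predictors thus depend on the two decays only through $\mu\nu$. Neither level is a better place to regularize.

**Corollary 1 (Inner weight decay can create overfitting).** *Under Assumption 2, take $h=d$, $\mu=0$ and the exact inner solution. Run outer gradient descent from $\lambda_0=I$ with a sufficiently small constant step, projected onto a Frobenius ball that is centered at zero and contains $I$.*

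- *If $\nu=0$, the output is independent of the validation set, and its error is $(1+o(1))\sigma^2kd/n$.*
- *If $0<\nu\le\sqrt{d/m}$, every limit point has error at least $(1-o(1))\sigma^2kd/m$ and centered gap $(1+o(1))\sigma^2kd/m$.*

The corollary concerns the limit $T\to\infty$. It is consistent with the upper bounds of [3], which grow with $T$.

## 5 Related Work

**Generalization of bilevel programming.** Bao et al. [3] adapted the stability analysis of Hardt et al. [9] to the validation set, and Zhang et al. [15] refined the upper bounds. The closest earlier lower bounds are those of Wang et al. [13], who construct a quadratic example on which gradient-based bilevel algorithms are unstable. Their bounds concern uniform stability. Ours concern the test risk and the gap under a standard distribution, and they survive optimal tuning.

Zhou et al. [16] decompose the hypergradient error into bias and variance. El Khoury et al. [7] prove upper bounds for bilevel least squares that are governed by the slower of the two levels. Validation overfitting is documented empirically in [8, 10].

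**Linear feature learning.** Our model is that of [8], and Xiao and Chen [14] study the optimization of a closely related one. Saunshi et al. [11] show that, with many tasks, a train-validation split favors low-rank linear representations. Bai et al. [2] show that the split costs a constant factor in linear centroid meta-learning. In our single-task setting, the cost is the unbounded factor $n/m$.

It is well known that weight decay on a factor acts as a trace penalty and promotes low rank [1, 12], and the rescaling in Section 4.4 is a familiar device in that literature. Theorem 1(b) is a version of the low-rank effect for unrolled objectives.

**Tools.** We use the Daleckii–Krein formula and Löwner's theory of operator monotone functions [5], together with singular value bounds for Gaussian matrices [6].

## 6 Conclusion

In linear feature learning, regularized UD at convergence is limited by the size of the validation set. For isotropic inputs, no choice of unrolling length or weight decay beats least squares on that set, and retraining the head on $k$ features gains at most a factor of four. No refinement of the stability analysis can give a better guarantee in this model.

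Three problems remain open. First, our proofs use a linear head, solved exactly or by full-batch descent from zero, so they do not cover the multilayer head in the experiments of [3]. Second, early stopping fails for one feature and succeeds trivially for $h\ge d$, and we do not know what happens at intermediate widths. Third, Theorem 6 does not treat finite unrolling.

## A Proofs of the Main Results

Write $g^{[1]}(s,t)=(g(s)-g(t))/(s-t)$, with $g^{[1]}(s,s)=g'(s)$. We use three published facts.

- **(F1)** Let $g$ be $C^1$ near the eigenvalues $s_i$ of a symmetric matrix $M$. In an eigenbasis of $M$, the differential of $g(M)$ has entries $g^{[1]}(s_i,s_j)\,(\mathrm dM)_{ij}$ [5, Theorem V.3.3].
- **(F2)** For $0<p\le1$, the function $t^p$ is operator monotone on $(0,\infty)$. If $g$ is $C^1$ and operator monotone, every matrix $(g^{[1]}(t_i,t_j))_{ij}$ is positive semidefinite [5, Theorems V.1.9 and V.3.4].
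- **(F3)** For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix all lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$ [6, Theorem II.13].

Let $X\in\mathbb R^{m\times d}$ hold the validation inputs, and let $\mathcal N\in\mathbb R^{m\times k}$ hold their standard Gaussian noise. Put

$$
\delta=\sqrt{d/m},\qquad J=\frac1mX^\top X,\qquad \xi=\frac\sigma mX^\top\mathcal N .
$$

For the squared loss,

$$
-\nabla\hat R^{val}(W)=\xi-J(W-W_*). \tag{8}
$$

### A.1 Proof of Theorem 1

Work in an orthonormal eigenbasis $u_1,\dots,u_d$ of $M$, with eigenvalues $s_1\ge\dots\ge s_d$. Let $r=\operatorname{rank}M=\operatorname{rank}\lambda$. Write $f_i=f(s_i)$, $L_{ij}=f^{[1]}(s_i,s_j)>0$ and $N=H^{-1}$. The symbol $\circ$ denotes the entrywise product.

Since $\|\lambda\|_F^2=\operatorname{tr}(NM)$, (6) and (F1) give

$$
\mathrm d\Phi=\tfrac12\langle\mu N-L\circ Q,\ \mathrm dM\rangle=\langle(\mu N-L\circ Q)U,\ \mathrm dU\rangle .
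$$

The columns of $U$ span the same space as $u_1,\dots,u_r$. So stationarity means

$$
L_{ij}Q_{ij}=\mu N_{ij}\qquad\text{for all }i\le r\text{ and all }j. \tag{9}
$$

In particular, $Q_{ii}=\mu N_{ii}/f'(s_i)\ge0$ for $i\le r$, and the inequality is strict if $\mu>0$.

**Part (a).** For $i\le r$ and $j>i$, concavity gives $L_{ij}\ge f'(s_i)$. Hence $|Q_{ij}|\le Q_{ii}|N_{ij}|/N_{ii}$.

Let $N_{\min}$ and $N_{\max}$ be the extreme eigenvalues of $N$. Subtracting their average times $I$ shows that the off-diagonal part of each row of $N$ has norm at most $(N_{\max}-N_{\min})/2$. Since $N_{ii}\ge N_{\min}$,

$$
\Big(\sum_{j>i}Q_{ij}^2\Big)^{1/2}\le\frac{\chi-1}{2}\,Q_{ii}\qquad(i\le r). \tag{10}
$$

The matrix $QF$ has entries $Q_{ij}f_j$. Let $D$ be its diagonal part. Then $D\succeq0$ and $\operatorname{tr}D=\operatorname{tr}(QF)=2\langle G,V\rangle$.

Entries of $QF$ with both indices above $r$ vanish. Thus $QF-D$ is the sum, over $i\le r$, of the part of column $i$ below the diagonal and the part of row $i$ to the right of the diagonal. Each piece has rank at most one. By (10), and because $f_j\le f_i$ for $j>i$, each has norm at most $\frac{\chi-1}2f_iQ_{ii}$. Summing gives $\|QF-D\|_*\le(\chi-1)\operatorname{tr}D$. Adding $\|D\|_*=\operatorname{tr}D$ gives (7).

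**Part (b).** The quadratic form of $Q$ vanishes on $\ker A^\top$, which has codimension at most $k$. So $Q$ has no positive definite principal block of size $k+1$.

By (9), the leading $r\times r$ block of $Q$ is the entrywise product of the corresponding block of $\mu N$ with $(1/L_{ij})$.

- If $K=\infty$, then $1/L_{ij}=(s_i+\nu)(s_j+\nu)/\nu$.
- If $\nu=0$, then $1/L_{ij}=g^{[1]}(f_i,f_j)$, where $g(t)=f^{-1}(t)=(1-(1-t)^{1/K})/\eta$ is operator monotone by (F2).

In both cases $(1/L_{ij})$ is positive semidefinite with a positive diagonal. By the Schur product theorem, the block of $Q$ dominates $\mu N_{\min}\operatorname{diag}(1/L_{ii})\succ0$. Hence $r\le k$.

In the remaining case, suppose $r\ge k+1$. Up to a constant, $-f$ is a polynomial of degree $K$ in $\rho$ with nonnegative coefficients. Comparing monomials gives $f'(s_j)\le KL_{ij}$. For $i<j$ we also have $f'(s_i)\le L_{ij}$. Therefore

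$$
\frac{Q_{ij}^2}{Q_{ii}Q_{jj}}=\frac{f'(s_i)f'(s_j)}{L_{ij}^2}\cdot\frac{N_{ij}^2}{N_{ii}N_{jj}}\le K\frac{N_{ij}^2}{N_{\min}^2}\qquad(i<j\le r).
$$

Rescale the leading block of size $k+1$ to have unit diagonal. Its off-diagonal part then has squared Frobenius norm at most $K(k+1)(\chi-1)^2/4<1$. The block is thus positive definite, a contradiction. ∎

### A.2 Proof of Theorem 2

Every random estimate below follows from (F3), fails with probability at most $2e^{-cd}$, and does not depend on the configuration. The constant $C$ in the hypotheses is chosen last. Set $\epsilon=1/(512\kappa^2)$.

**Training data.** Let $S=H^{-1/2}\Sigma H^{-1/2}$ and $V_*=H^{1/2}W_*$. The spectrum of $S$ lies in $[1/2,2]$, so $\chi\le4\kappa$. Given the training inputs, $A-V_*$ has independent $N(0,\sigma^2/n)$ entries, so $\|A-V_*\|\le\epsilon$. The singular values of $A$ then lie in $[1/2,2\kappa]$.

Condition on such a training set. Let $\Pi$ be the orthogonal projector onto the column space of $A$, and let $P=I-\Pi$.

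**An accurate solution has an aligned gradient.** Put $E=V-V_*$, so that $\mathcal E(W(\lambda))\ge\frac12\|E\|_F^2$. If $\|E\|_F>\epsilon$, we are done. Otherwise $\|V-A\|\le2\epsilon$, and the smallest singular value of $A^\top V$ is at least $1/8$.

Since $PQFA=PG\,A^\top V$ and $\|V\|\le\|A\|$, inequality (7) gives

$$
\|PG\|_*\le128\kappa^2\langle G,V\rangle\le128\kappa^2\big(2\kappa\|\Pi G\|_*+2\epsilon\|PG\|_*\big).
$$

The last term contributes $\frac12\|PG\|_*$. Hence, with $C_0=513\kappa^3$,

$$
\|G\|_*\le C_0\|\Pi G\|_*. \tag{11}
$$

Write $XH^{-1/2}=ZS^{1/2}$, where $Z$ is an $m\times d$ standard Gaussian matrix. Fix a small constant $c_1\in(0,1)$, depending on $C_0$.

**Case $m\le c_1d$.** For all $v\in\mathbb R^m$,

$$
\|S^{1/2}Z^\top v\|\ge\frac{(1-2\sqrt{c_1})\sqrt d}{\sqrt2}\|v\|,\qquad \|\Pi S^{1/2}Z^\top v\|\le3\sqrt{2c_1d}\,\|v\|.
$$

The second bound uses that $\Pi S^{1/2}$ has rank $k\le c_1d$. For small $c_1$, the projector $\Pi$ therefore has norm at most $1/(2C_0)$ on the range of $S^{1/2}Z^\top$.

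By (8), the columns of $G$ lie in that range, so (11) forces $G=0$. But $V\ne0$, so $r\ge1$, and (9) gives $Q_{11}>0$ when $\mu>0$. This contradiction shows that $\|E\|_F>\epsilon$, whatever $\sigma$ is.

**Case $m>c_1d$.** By (8), $G=\tilde\xi-\tilde JE$, where $\tilde\xi=H^{-1/2}\xi$ and $\tilde J=H^{-1/2}JH^{-1/2}$. We have $\|\tilde J\|\le C_1$ for a constant $C_1$. Moreover,

$$
\tilde\xi=\frac\sigma mS^{1/2}Z'(\mathcal N^\top\mathcal N)^{1/2},\qquad Z'=Z^\top\mathcal N(\mathcal N^\top\mathcal N)^{-1/2},
$$

and $Z'$ is a $d\times k$ standard Gaussian matrix. Because $d\ge Ck$:

- the singular values of $\mathcal N$ lie in $[\sqrt m/2,2\sqrt m]$;
- the singular values of $Z'$ are at least $\sqrt d/2$;
- $\|\Pi S^{1/2}Z'\|\le\sqrt d/(24C_0)$.

Thus $\|\tilde\xi\|_*\ge k\sigma\delta/6$ and $\|\Pi\tilde\xi\|_*\le k\sigma\delta/(12C_0)$. Substituting into (11) gives

$$
\frac{k\sigma\delta}{12}\le(1+C_0)\|\tilde JE\|_*\le(1+C_0)C_1\sqrt k\,\|E\|_F .
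$$

Hence $\|E\|_F^2\ge c\sigma^2kd/m$. This case did not use $\mu>0$. ∎

### A.3 Estimates under Assumption 2

After rotating the outputs, assume $W_*^\top W_*=\operatorname{diag}(b_j^2)$. Put $\zeta=(J-I)W_*$. We have $\delta\to0$, and in probability

$$
\begin{gathered}
\|H-I\|=o(\delta),\qquad \|A-W_*\|=o(\delta),\qquad \|J-I\|=O(\delta),\\
W_*^\top\xi=o(\delta),\qquad W_*^\top\zeta=o(\delta),\qquad \xi^\top\zeta=o(\delta^2),\\
\xi^\top\xi=\sigma^2\delta^2I+o(\delta^2),\qquad \zeta^\top\zeta=\delta^2W_*^\top W_*+o(\delta^2).
\end{gathered} \tag{12}
$$

The first line follows from (F3). For the rest, the components of $\xi$ and $\zeta$ in the column space of $W_*$ have order $m^{-1/2}=o(\delta)$. Their other components form the matrix $\frac1mX_\perp^\top[\sigma\mathcal N,\ XW_*]$. Here $X_\perp$ is an $m\times(d-k)$ standard Gaussian matrix independent of the bracket. The law of large numbers gives the stated Gram matrices.

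Choose deterministic rates so that (12) holds on events of probability tending to one. It suffices to prove each claim for an arbitrary sequence of data sets from these events and an arbitrary sequence of solutions. This gives the asserted uniformity, and it allows us to pass to subsequences.

Since $\|V\|\le\|A\|$, (8) and (12) yield

$$
\chi-1=o(\delta),\qquad W(\lambda)=V+o(\delta),\qquad G=\xi+J(A-V)+o(\delta). \tag{13}
$$

### A.4 Proof of Theorem 3

**Lower bound and gap.** It suffices to consider solutions with $V-A=O(\delta)$. Then $G=O(\delta)$, so Theorem 1 gives $\|D\|=O(\delta)$ and $QF-D=o(\delta^2)$. With $P$ as in A.2,

$$
PQFP=PG\,(V-A)^\top P=O(\delta^2).
$$

Because $D\succeq0$, we have $\|PD\|^2\le\|PDP\|\,\|D\|=O(\delta^3)$. Hence
$$PG\,A^\top V=PQFA=O(\delta^{3/2}).$$
The matrix $A^\top V$ has a bounded inverse, so $PG=o(\delta)$. By (12) and (13),

$$
P\,(W(\lambda)-W_*)=\xi+o(\delta).
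$$

This gives $\mathcal E(W(\lambda))\ge(\sigma^2k-o(1))\delta^2$. Writing $E=W(\lambda)-W_*$, it also gives

$$
\Delta(W(\lambda))=\langle\xi,E\rangle+\tfrac12\langle E,(I-J)E\rangle=\sigma^2k\delta^2+o(\delta^2).
$$

**Attainment.** Note that $\hat W^{val}=W_*+J^{-1}\xi=W_*+\xi+o(\delta)$. Take $h=k$, $K=\infty$, $\nu=1$ and $\mu=\delta^5$, and evaluate $\Phi$ at $\lambda'=\hat W^{val}/\delta$.

At this point $F=\Pi'+O(\delta^2)$, where $\Pi'$ projects onto the column space of $H^{1/2}\hat W^{val}$. By (12), $A=H^{1/2}\hat W^{val}-\xi+o(\delta)$ and $\Pi'\xi=o(\delta)$. So $W(\lambda')=\hat W^{val}+o(\delta)$, and
$$\Phi(\lambda')=\hat R^{val}(\hat W^{val})+o(\delta^2).$$

A global minimizer of $\Phi$ exists and is a solution. Its validation risk is within $o(\delta^2)$ of the minimum. Since $\|J-I\|\to0$, its predictor is $\hat W^{val}+o(\delta)$, which has error $(\sigma^2k+o(1))\delta^2$. ∎

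### A.5 Proof of Theorem 4

**Lower bound.** Let $P_0$ project onto $\ker M$, and put $Y=P_0A$. By (12),
$$\mathcal E^{feat}(\lambda)^{1/2}=\|Y\|_F+o(\delta).$$
We may assume $Y\to0$. Then the rank is exactly $k$. Define

$$
U_k=(u_1,\dots,u_k),\qquad B=U_k^\top A,\qquad \Gamma=\operatorname{diag}(1-f_1,\dots,1-f_k),\qquad \Psi=B^{-1}\Gamma B .
$$

Both $B$ and $B^{-1}$ are bounded, because $B^\top B=A^\top A-Y^\top Y$.

We have $A-V=U_k\Gamma B+Y$ and $U_k=(A-Y)B^{-1}$. The second identity and (12) show that $U_k^\top\xi$ and $U_k^\top\zeta$ are $o(\delta)$, and that $(J-I)U_k=\zeta B^{-1}+o(\delta)$. Substituting into (13) gives

$$
U_k^\top G=\Gamma B+o(\delta),\qquad P_0G=Y+\xi+\zeta\Psi+o(\delta).
$$

Since $Q=O(1)$ and $\chi-1=o(\delta)$, inequality (10) has two consequences.

First, the off-diagonal entries of $U_k^\top QU_k$ are $o(\delta)$. Up to $o(\delta)$, they equal $(\Gamma_{ii}+\Gamma_{jj})(BB^\top)_{ij}$. As $|\Gamma_{ii}-\Gamma_{jj}|\le\Gamma_{ii}+\Gamma_{jj}$, it follows that

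$$
\Psi-\Psi^\top=B^{-1}(\Gamma BB^\top-BB^\top\Gamma)B^{-\top}\to0 .
$$

Along a subsequence, $\Psi$ therefore converges to a symmetric matrix $\Psi_\infty$ with eigenvalues in $[0,1]$.

Second, $P_0QU_k=o(\delta)$. Multiplying on the right by $B^{-\top}$ gives $P_0G+Y\Psi^\top=o(\delta)$, that is,
$$Y(I+\Psi^\top)=-\xi-\zeta\Psi+o(\delta).$$
Put $\Omega=(I+\Psi_\infty)^{-1}$, so that $\frac12I\preceq\Omega\preceq I$. Then $Y=-\xi\Omega-\zeta(I-\Omega)+o(\delta)$, and by (12),

$$
\frac{\|Y\|_F^2}{\delta^2}\longrightarrow\sigma^2\|\Omega\|_F^2+\|\operatorname{diag}(b_j)(I-\Omega)\|_F^2. \tag{14}
$$

Keeping only the diagonal entries bounds this limit below by
$$\sum_j\big[\sigma^2\Omega_{jj}^2+b_j^2(1-\Omega_{jj})^2\big]\ge\sum_j\gamma(b_j).$$

**Attainment.** Let all $b_j$ equal $b$, and fix $s>0$. Take $h=k$, $K=\infty$, $\nu=1$ and $\mu=2b^2/(1+s)^3$. Comparison with $\lambda=0$ shows that global minimizers of $\Phi$ have bounded Frobenius norm. Uniformly on such bounded sets,

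$$
\Phi(\lambda)-\hat R^{val}(W_*)=\tfrac12\|(I+M)^{-1}W_*\|_F^2+\tfrac\mu2\operatorname{tr}M+o(1).
$$

Let $v_1,\dots,v_k$ be an orthonormal basis of the column space of $W_*$ that diagonalizes the compression of $M$ to that space. Put $t_j=v_j^\top Mv_j$. By Jensen's inequality, the main term above is at least

$$
\sum_j\Big[\frac{b^2}{2(1+t_j)^2}+\frac\mu2t_j\Big]+\frac\mu2\Big(\operatorname{tr}M-\sum_jt_j\Big).
$$

Each bracket has its unique minimum at $t_j=s$, and the last term is nonnegative. The resulting lower bound is attained at $M=s\sum_jv_jv_j^\top$. Since $M\succeq0$, global minimizers therefore satisfy $M=s\sum_jv_jv_j^\top+o(1)$.

Hence $Y\to0$ and $\Gamma\to I/(1+s)$, so (14) holds with $\Omega=\frac{1+s}{2+s}I$. This coefficient ranges over $(1/2,1)$ as $s$ varies. Taking the infimum over $s$ proves the claim. ∎

### A.6 Proof of Theorem 5

Dividing the labels by a constant $a_0$, dividing $\mu$ by $a_0^2$ and multiplying $\alpha_t$ by $a_0^2$ leaves the iterates unchanged. So we may assume that $a=H\hat W^{tr}$ is a unit vector and that $b=1+o(1)$. All estimates below are uniform in time and in the configuration.

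**One step.** Write $\lambda=pa+z$ with $z\perp a$, and put $\omega=\|z\|/\|\lambda\|$. Then $\mathcal E^{feat}(\lambda)^{1/2}=\omega+o(\delta)$.

Evaluate $\psi$ and $\psi'$ at $q=\lambda^\top H\lambda$. We have $\theta=\psi p$. The properties of $f$ in Section 3 give

$$
\psi\le\min\{\eta K,1/\nu\},\qquad |\psi'|\le\psi/q,\qquad \phi:=\psi\|\lambda\|^2\in[0,1+o(1)].
$$

Let $v=\xi+JW_*-a=\xi+\zeta+o(\delta)$. The negative validation gradient is $g=a+v-\theta J\lambda$, and it has norm at most $1+o(1)$. Direct differentiation gives

$$
-\nabla\Phi=\theta g+\langle g,\lambda\rangle(\psi a+2\psi'p\,H\lambda)-\mu\lambda .
$$

Collecting the multiples of $\lambda$, a step of size $\alpha$ sends $\lambda$ to

$$
c\Big[\lambda+\tau\Big(p\big(a+v-\theta(J-I)\lambda\big)+\langle g,\lambda\rangle a+2\frac{\psi'}{\psi}p\langle g,\lambda\rangle(H-I)\lambda\Big)\Big],
$$

where $c=1-\alpha(\mu+\theta^2-2\psi'p\langle g,\lambda\rangle)$ and $\tau=\alpha\psi/c$.

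The step size condition gives $c\ge1-\alpha(\mu+(3+o(1))\psi)\ge1/2$ and $0\le\tau\le1/3$. The term containing $H-I$ has norm $o(\delta)|p|$. The vector $\theta\lambda$ is $\phi$ times the projection of $a$ onto $\lambda$, so
$$\theta(J-I)\lambda=\phi\zeta+O(\delta\omega)+o(\delta).$$
Also, $\langle g,\lambda\rangle=(1-\phi+O(\delta))p+\langle v,z\rangle$.

Divide $\lambda_t$ by $\|\lambda_0\|c_0\cdots c_{t-1}$, which does not affect $\omega_t$. The rescaled coordinates satisfy

$$
\begin{aligned}
p_{t+1}&=p_t+\tau_t\big[(2-\phi_t+O(\delta))p_t+\langle v,z_t\rangle\big],\\
z_{t+1}&=z_t+\tau_tp_t\big[\xi+(1-\phi_t)\zeta+O(\delta\omega_t)+o(\delta)\big].
\end{aligned} \tag{15}
$$

**Initialization.** By sign symmetry, assume $p_0>0$. The initial direction is uniform and independent of the data. Hence, with probability tending to one,

$$
p_0=o(1),\qquad \langle z_0,\xi\rangle=o(\delta),\qquad \langle z_0,\zeta\rangle=o(\delta),\qquad \langle v,z_0\rangle=o(p_0).
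$$

For the last estimate, note that $\langle v,z_0\rangle/p_0$ is a Cauchy variable of scale $O(\delta)$.

**Growth.** Let $S_t=\sum_{i<t}\tau_ip_i$. We show by induction that $p_t\ge p_0+S_t/2$. If this holds up to time $t$, then $\|z_t-z_0\|=O(\delta S_t)=O(\delta p_t)$, so $\langle v,z_t\rangle=o(p_t)$. By (15),

$$
p_{t+1}-p_t=(2-\phi_t+o(1))\,\tau_tp_t. \tag{16}
$$

This closes the induction, and it also gives $p_{t+1}\le2p_t$.

**Final direction.** We may assume $\omega_T=O(\delta)$. Then $\|z_0\|=O(\delta p_T)$, so $1/p_T=O(\delta)$. Since $\omega_t\le\min\{1,1/p_t\}+O(\delta)$, (16) gives

$$
\sum_{t<T}\t
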